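# Exact Completion with Graph-Weighted Nuclear Norms: Thresholds and Worst-Case Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph information is commonly brought into matrix completion by weighting the nuclear norm with two shifted Laplacians. We determine how many noiseless entries this convex method needs for exact recovery. We use the random model of Rao, Yu, Ravikumar and Dhillon, in which the weights match the covariance of the factors. For an $n\times n$ matrix of fixed rank, and up to logarithmic factors, the threshold on the $d$-dimensional torus with a strong graph penalty is $n^{(d+4)/(d+2)}$. The worst case over all weighted graphs is $n^{7/4}$, and over connected unweighted graphs of bounded degree it is $n^{5/3}$. Positive definite weights that do not come from a graph can require order $n^2$ entries. Each of the graph thresholds is attained on instances that the unweighted nuclear norm completes from $O(n\log^3 n)$ entries. Correct graph information can therefore be polynomially harmful to this estimator.

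## 1 Introduction

Suppose that a matrix $Z^\star\in\mathbb R^{n\times n}$ of rank $k$ is observed on a random set $\Omega$ of entries, and that its rows and its columns are the vertices of two known graphs. Rao, Yu, Ravikumar and Dhillon [12] penalize a factorization $Z=WH^T$ by $\frac12\operatorname{tr}(W^TL_wW)+\frac12\operatorname{tr}(H^TL_hH)$, where $L_w,L_h$ are shifted Laplacians. They show that the smallest penalty over factorizations of any width is the *generalized weighted nuclear norm*

$$\|Z\|_{\mathscr A}=\|L_w^{1/2}ZL_h^{1/2}\|_* .$$

For noiseless data this leads to the programs

$$\hat Z_0\in\arg\min_Z\ \|Z\|_{\mathscr A}\quad\text{s.t.}\quad \mathcal P_\Omega(Z)=\mathcal P_\Omega(Z^\star),\tag{1}$$

$$\hat Z_\lambda\in\arg\min_Z\ \tfrac12\|\mathcal P_\Omega(Z-Z^\star)\|_F^2+\lambda\|Z\|_{\mathscr A},\qquad\lambda>0,\tag{2}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

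The simulations in [12, Section 5.1] draw $Z^\star$ so that the weights describe it correctly. On the graph tested there, the weighted norm needs fewer samples than the ordinary nuclear norm. We ask how far such an advantage can extend. In the same random model, for fixed $k$ and up to logarithmic factors, our contributions are the following.

- On the $d$-dimensional torus with a strong graph penalty, the threshold for exact recovery by (1) is $n^{(d+4)/(d+2)}$ entries.
- For $d\ge3$ and a polynomial range of graph penalties, the relative Frobenius error below that threshold is at least $1-o(1)$ for every $\lambda$. The ordinary nuclear norm completes the same matrices from nearly linearly many entries.
- For every pair of graphs, with arbitrary degrees and edge weights, $n^{7/4}$ entries suffice, and some graphs need this many. For connected unweighted graphs of bounded degree the worst-case exponent is $5/3$. For general positive definite weights it is $2$.

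**Related Work and Key Differences**

The unweighted nuclear norm completes incoherent matrices of fixed rank from nearly linearly many entries [3, 6], and recent work sharpens the logarithmic factors [7, 17]. Exact recovery with weights was analyzed by Chen et al. [4] for diagonal weights. Eftekhari, Yang and Wakin [5] treat two-level weights built from accurate estimates of the singular subspaces, and save a logarithmic factor. Their program is the closest to ours, but their analysis does not cover general Laplacians. For sparse vectors, Kueng and Gross [10] handle anisotropic measurements at a cost that depends on a condition number. Our upper bounds contain no condition number.

With graph information, [12] states an error bound for a constrained version of (2), which we discuss in Section 3.1. Koltchinskii and Rangel [9] give minimax rates for noisy smooth kernels, and Wang et al. [16] give guarantees for a different, nonconvex method. None of these determines when (1) succeeds. The nearest analogue of our lower bound is due to Cai and Xu [1], who show that total variation minimization can need order $\sqrt n$ Gaussian measurements for a signal with few jumps.

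Our certificates use the golfing scheme of Gross [6]. The description of a Laplacian by edge leverage scores comes from Spielman and Srivastava [13], and its use on Schur complements follows Kyng and Sachdeva [11]. The idea that forest-like sets of entries are easy to interpolate goes back to Varopoulos [15]. We use these tools to answer a question that, to our knowledge, was open: *when the graphs are correct, how many entries does the graph-weighted norm need for exact recovery?*

## 2 Matrices that Conform to the Graphs

A *graph weight* is a matrix $L=I+\gamma\,\mathbf{Lap}(G)$, where $\gamma\ge0$ and $G$ is a graph on $n$ vertices with nonnegative edge weights. Rescaling $L_w$ or $L_h$ does not affect (1), so this covers every positive ridge parameter.

**The target.** As in [12, Section 5.1],

$$Z^\star=L_w^{-1/2}ML_h^{-1/2},\qquad M=U\Sigma V^T,\tag{3}$$

where $U,V\in\mathbb R^{n\times k}$ are independent, uniformly random matrices with orthonormal columns. The factors of $Z^\star$ thus have covariances proportional to $L_w^{-1}$ and $L_h^{-1}$, as in the Gaussian model of [18]. The matrix $\Sigma$ is positive and diagonal. We assume throughout that $k=o(n)$ and $\|\Sigma\|_*\ge c\sqrt k\,\|\Sigma\|_F$. The second condition is automatic for fixed $k$.

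**The observations.** Each entry belongs to $\Omega$ independently with probability $p$, so the expected sample size is $N=pn^2$.

We say that (1) *succeeds* if $Z^\star$ is its unique minimizer, and we write $\mathrm{OPT}$ for its optimal value. Comparing objectives in (2) gives

$$\|\hat Z_\lambda\|_{\mathscr A}\le \mathrm{OPT}\qquad\text{for all }\lambda\ge0 .\tag{4}$$

Constants $C,c>0$ may depend on the dimension $d$, on a stated degree bound, on the constant in the condition on $\Sigma$, and on $k$ when $k$ is fixed. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Sample Complexity on Tori

Let $\mathbb T^d$ be the nearest neighbor graph on $(\mathbb Z/r\mathbb Z)^d$, with $n=r^d$. It is the simplest model of a neighborhood graph built from $d$-dimensional features. Put

$$p_d=(k/n)^{d/(d+2)} .$$

**Theorem 1.** *Fix $d\ge1$. In the model of Section 2, let $L_w=L_h=I+\gamma\,\mathbf{Lap}(\mathbb T^d)$ with $\gamma\ge (n/k)^{2/(d+2)}$.*

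*(a) If $p\ge Cp_d\log^6n$, then (1) succeeds with high probability.*

*(b) If $p=o(p_d)$, then $\mathrm{OPT}/\|Z^\star\|_{\mathscr A}\to0$ in probability.*

*(c) Suppose also that $d\ge3$, $k$ is fixed and $\gamma=o(n^{2/d})$. If $p=o(p_d)$, then with high probability*

$$\inf_{\lambda\ge0}\|\hat Z_\lambda-Z^\star\|_F\ge(1-o(1))\,\|Z^\star\|_F .$$

Parts (b) and (c) are proved in Appendix A, and part (a) in Appendices B and C.1.

**Proof Sketch:**

- A dual certificate must nearly cancel on every short range, along rows and along columns. Below the percolation scale, nearby observed entries mostly form trees, and cancellation is impossible on a tree. By duality, the data can be interpolated with a very small norm.
- Above the threshold, there are enough entries to cancel the sampling error on the low eigenspaces of $\mathbf{Lap}\otimes\mathbf{Lap}$. The weights amplify the remaining error by a controlled amount.

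### 3.1 Comparison to the Unweighted Nuclear Norm

Let $k$ be fixed and $L_w=L_h=L$. Suppose that $L^{-1}$ has constant diagonal and $\|L^{-1}\|=o(\operatorname{tr}L^{-1})$. This holds on every torus when $\gamma=o(n^{2/d})$, because any fixed number of the smallest eigenvalues of $L$ then tend to one. It also holds for the graph in Theorem 2(b) below.

The column space of $Z^\star$ is distributed as that of $W=L^{-1/2}W_0$, with $W_0\in\mathbb R^{n\times k}$ standard Gaussian. Chebyshev's inequality gives $W^TW/\operatorname{tr}L^{-1}\to I_k$ in probability. With high probability, every row of $W$ has squared norm at most $C(\log n)\operatorname{tr}L^{-1}/n$. All leverage scores of $Z^\star$ are therefore $O(\log n/n)$.

Chen [3] proves that leverage scores at most $\mu k/n$ give exact recovery by the ordinary nuclear norm, with high probability, when $p\ge C\mu k\log^2n/n$. Ignoring the graphs thus completes these matrices from $O(n\log^3n)$ entries. On the three-dimensional torus of Theorem 1(c), the weighted norm is asymptotically no better than the zero matrix whenever $N=o(n^{7/5})$.

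This also limits Theorem 2 of [12]. For fixed $k$, the graph spikiness of (3) is $O(\log n)$, so the bound stated there is $O(n\log^3n/N)$ in relative squared error. By Theorem 1(c), that bound fails for (2) under every choice of $\lambda$. The estimator in that theorem has an additional spikiness constraint, and we make no claim about the constrained version.

## 4 The Worst Case over All Graphs

The condition number of a graph weight can be arbitrarily large. Even so, no graph forces (1) to observe a constant fraction of a matrix of fixed rank.

**Theorem 2.** *Consider the model of Section 2.*

*(a) For every pair of graph weights, (1) succeeds with high probability if*

$$p\ge C\,k\,n^{-1/4}\log^8n,$$

*where $C$ is absolute. If every vertex has at most $\Delta$ neighbors, then $p\ge C_\Delta(k/n)^{1/4}\log^{5/4}n$ suffices.*

*(b) Let $100$ divide $n$, let $G$ consist of disjoint cliques of size $100$, and let $L_w=L_h=I+n\,\mathbf{Lap}(G)$. If $p=o((k/n)^{1/4})$, then $\mathrm{OPT}\le\frac12\|Z^\star\|_{\mathscr A}$ with high probability.*

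See Appendices C.2–C.4 for (a) and Appendix A.3 for (b).

**Proof Sketch:**

- A row edge and a column edge define a $2\times2$ rectangle of entries. Observing all four reveals one coefficient of $M$ in a tight frame. At bounded degree, about $p^4n^2$ rectangles are observed and about $kn$ are needed.
- Vertices of high degree make these events strongly dependent. We eliminate overloaded vertices by Schur complements, and show that at most $2\sqrt n$ directions are lost.
- A random vertex set of density $n^{-1/2}$ contains few eliminated vertices. This allows the lost directions to be restored by a correction of logarithmic rank.

The exponent changes when the class of weights is narrowed or widened.

**Theorem 3.** *Consider the model of Section 2.*

*(a) If both graphs are connected, unweighted and of degree at most $\Delta$, then for all values of $\gamma$, (1) succeeds with high probability when $p\ge C_\Delta(k/n)^{1/3}\log^6n$.*

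*(b) There are positive definite matrices $L_w=L_h$ for which $\mathrm{OPT}\le\frac12\|Z^\star\|_{\mathscr A}$ with high probability whenever $p\le1/200$.*

Part (a) is proved in Appendix C.1, and the cycle in Theorem 1 shows that it is tight up to logarithms. Part (b) is proved in Appendix A.3.

| Weights | Entries needed by (1) |
|---|---|
| Torus $\mathbb T^d$, $\gamma\ge n^{2/(d+2)}$ | $n^{(d+4)/(d+2)}$ |
| Worst connected unweighted graphs of bounded degree | $n^{5/3}$ |
| Worst graphs | $n^{7/4}$ |
| Worst positive definite matrices | $n^2$ |

Table 1: Thresholds in model (3) for fixed rank, up to logarithmic factors.

## 5 Discussion

For exact recovery by the convex program, weights that match the covariance of the factors can cost a polynomial factor in samples. For fixed rank, we have determined the exponent of this cost on tori and in the worst case.

The lower bounds concern matched weights and unrestricted width. They do not apply to a factorization limited to $k$ columns, or to an estimator that lowers $\gamma$ below its true value. Outside Theorem 1(c), they give a large error in $\|\cdot\|_{\mathscr A}$, but not necessarily in Frobenius norm. The dependence on $k$ is sharp up to logarithms for tori and for the two bounded-degree classes. For unbounded degrees, a gap between $k^{1/4}$ and $k$ remains.

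---

# Appendices

We use four standard estimates. Each fails with probability smaller than any prescribed power of $1/n$, once $C$ and $n$ are large. Each may therefore be applied polynomially many times.

- **(F1)** For a fixed matrix $X$, $\|U^TX\|_F^2\le\kappa\|X\|_F^2$, where $\kappa=Ck\log n/n$.
- **(F2)** For a fixed orthogonal projection $E$ of rank at most $n/100$, $\|EU\|\le1/8$.
- **(F3)** For fixed $u,v$ and a uniform orthogonal $k\times k$ matrix $O$, $|u^TOv|\le C\sqrt{\log n/k}\,\|u\|\|v\|$.
- **(F4)** Let $X_i$ be independent centered matrices of size at most $n\times n$, with $\|X_i\|\le b$. If $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$ are at most $v$, then $\|\sum X_i\|\le C(\sqrt{v\log n}+b\log n)$.

Estimates (F1) and (F3) are concentration on the sphere. Estimate (F2) follows from the bounds on extreme singular values of Gaussian matrices, since $k=o(n)$. Estimate (F4) is the matrix Bernstein inequality [14].

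## A Proofs of the Lower Bounds

In this appendix $L_w=L_h=L$, rescaled so that $\|L\|\le1$.

### A.1 Bounding the Cost of Interpolation

Define

$$\Lambda(s)=\min\{\operatorname{tr}(QL)/n:\ Q\succeq0,\ Q_{ii}=1,\ \text{each row of $Q$ has at most $s$ nonzeros}\},$$

and let $\mathrm{Int}(X)=\min\{\|X'\|_{\mathscr A}:\mathcal P_\Omega X'=\mathcal P_\Omega X\}$.

**Lemma 1.** *Let $1=s_0<\dots<s_J\le1/(100p)$. If $X$ is independent of $\Omega$ and $\mathbb EX_{ij}^2\le\tau^2$ for all $i,j$, then*

$$\mathbb E\,\mathrm{Int}(X)\le C\tau n^{3/2}\,\Xi,\qquad \Xi=\sqrt{p\Lambda(s_J)}+p^2\sum_{a<J}s_{a+1}\sqrt{\Lambda(s_a)} .$$

**Proof** By duality, $\mathrm{Int}(X)$ is the maximum of $\langle R,X\rangle$ over matrices $R$ supported on $\Omega$ with $\|L^{-1/2}RL^{-1/2}\|\le1$. Since $\|L\|\le1$, every such $R$ satisfies $RR^T\preceq L$ and $R^TR\preceq L$.

*One scale.* Let $Q$ attain $\Lambda(s)$, and write $Q_{ii'}=\langle\omega_i,\omega_{i'}\rangle$ with unit vectors $\omega_i$. Join distinct positions $(i,j),(i',j)$ by a vertical link if $Q_{ii'}\ne0$. Join $(i,j),(i,j')$ by a horizontal link if $Q_{jj'}\ne0$.

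A *group* is a connected component of $\Omega$ under links of one kind, and a *cluster* is a component under both kinds. Each observed entry lies in one vertical group and one horizontal group. We regard it as an edge between these two nodes. The resulting bipartite graph is simple, because a row and a column meet once. Call an entry *acyclic* if its cluster is a tree in this graph.

For a vertical group $g$, put $\epsilon_g=\|\sum_{(i,j)\in g}R_{ij}\omega_i\|$. For a horizontal group use $\omega_j$ instead. Different groups in the same row or column involve orthogonal vectors, so

$$\sum_g\epsilon_g^2=\operatorname{tr}(QRR^T)+\operatorname{tr}(QR^TR)\le2n\Lambda(s).$$

Root a tree cluster with $z$ entries. If an entry $t$ joins a group $g$ to its parent, the triangle inequality gives $|R_t|\le\epsilon_g+\sum_{t'\in g\setminus\{t\}}|R_{t'}|$. By induction, $|R_t|$ is at most the sum of $\epsilon_{g'}$ over the subtree below $t$, which has at most $z$ nodes. Hence $\sum_tR_t^2\le z^2\sum_g\epsilon_g^2$ within the cluster. Writing $z(t)$ for the size of the cluster of $t$, we obtain

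$$\sum_{t\text{ acyclic}}R_t^2/z(t)^2\le2n\Lambda(s).\tag{5}$$

If a cluster is not a tree, take a shortest cycle of groups. Within each group, join its two cycle entries by a simple path of links. A shortest cycle has no chord, so these paths meet only at their ends. The cluster therefore contains a *mixed cycle*: a cycle of at least four distinct entries that uses links of both kinds.

*All scales.* Let $z_a(t)$ be the cluster size at scale $s_a$. For $a<J$, let $\Omega_a$ contain the entries that are acyclic at scale $s_a$ but not at scale $s_{a+1}$. Let $\Omega_J$ contain those acyclic at scale $s_J$. Every entry is acyclic at scale $1$, so these sets cover $\Omega$. By (5) and Cauchy–Schwarz,

$$\mathrm{Int}(X)\le\sum_{a\le J}\sqrt{2n\Lambda(s_a)}\Big(\sum_{t\in\Omega_a}z_a(t)^2X_t^2\Big)^{1/2}.\tag{6}$$

For $a<J$, merge the links of scales $s_a$ and $s_{a+1}$. Each position then has at most $4s_{a+1}$ neighbors. Exploration of a component is dominated by a binomial branching process of mean at most $1/25$, whose total size has bounded third moment. Thus, given that a particular cycle of length $\ell$ is observed, the size of its merged component has third moment at most $C\ell^3$.

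There are at most $n^22^\ell(2s_{a+1})^{\ell-2}$ possible mixed cycles of length $\ell$. To see this, choose the start and the kind of each step. The last vertical step and the last horizontal step are forced, and each other step has at most $2s_{a+1}$ choices.

Every $t\in\Omega_a$ lies in a merged component that contains a mixed cycle, and $z_a(t)$ is at most the size of that component. Therefore

$$\mathbb E\sum_{t\in\Omega_a}z_a(t)^2\le C\sum_{\ell\ge4}n^22^\ell(2s_{a+1})^{\ell-2}p^\ell\ell^3\le Cn^2p^4s_{a+1}^2 .$$

The same branching bound gives $\mathbb E\sum_{t\in\Omega}z_J(t)^2\le Cn^2p$. Take expectations in (6) and apply Jensen's inequality. ∎

To apply the lemma, let $P$ be the spectral projection of $L$ onto $[0,\theta)$, and put $X=P^\perp Z^\star P^\perp$. For fixed vectors $x,y$ we have $\mathbb E(x^TMy)^2=\|M\|_F^2\|x\|^2\|y\|^2/n^2$. We may thus take $\tau=\|M\|_F/(n\theta)$. Replacing the component $X$ of $Z^\star$ by its cheapest interpolant gives

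$$\mathrm{OPT}\le\|PM\|_*+\|MP\|_*+\mathrm{Int}(X),\qquad \mathbb E\,\mathrm{Int}(X)\le\frac C\theta\sqrt{\frac nk}\;\Xi\,\|M\|_* .\tag{7}$$

Recall that $\|Z^\star\|_{\mathscr A}=\|M\|_*$.

### A.2 Proof of Theorem 1(b) and (c)

Here $L=(I+\gamma\mathbf{Lap})/(1+4d\gamma)\succeq\mathbf{Lap}/(4d)$. The eigenvalues of $\mathbf{Lap}(\mathbb T^d)$ are $\sum_l4\sin^2(\pi x_l/r)$ for $x\in(\mathbb Z/r\mathbb Z)^d$. In increasing order they satisfy

$$\mu_1=0,\qquad \mu_a\ge c(a/n)^{2/d}\quad(a\ge2).\tag{8}$$

We claim that $\Lambda(s)\le C(1/\gamma+s^{-2/d})$ for $1\le s\le n$. This is trivial if $s<4^d$. Otherwise put $w=\lfloor s^{1/d}/4\rfloor$, and let $\omega_i$ be the unit vector proportional to $x\mapsto\prod_l(w-|x_l-i_l|)_+$, using cyclic distance. The Gram matrix $Q$ of these vectors has at most $(4w)^d\le s$ nonzeros per row. Also

$$\operatorname{tr}(Q\,\mathbf{Lap})=\sum_{\text{edges }ii'}\|\omega_i-\omega_{i'}\|^2\le Cn/w^2,$$

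which proves the claim.

Since $\mathrm{OPT}$ increases with $\Omega$ and $1/n=o(p_d)$, we may assume $p\ge1/n$ in proving (b). Take $s_a=2^a$, up to $1/(100p)$. The sum in $\Xi$ contributes at most $C(p\gamma^{-1/2}+p^{1+1/d}\log(1/p))$. Using $1/\gamma\le p_d^{2/d}$ and $p_d^{1+2/d}=k/n$, we get

$$\Xi^2\le Cp\,(1/\gamma+p^{2/d})\le C\,\frac p{p_d}\cdot\frac kn=o(k/n).$$

By (8), $\operatorname{rank}P\le1+Cn\theta^{d/2}$. Summing over the singular vectors of $M$ gives $\mathbb E\|PM\|_*\le\sqrt{\operatorname{rank}P/n}\,\|M\|_*$, and likewise for $MP$. For each fixed $\theta$, (7) now yields

$$\limsup_n\ \mathbb E\,\mathrm{OPT}/\|M\|_*\le C\theta^{d/4}.$$

Letting $\theta\to0$ proves (b).

Under the assumptions of (c), $\|L^{-1}\|=o(n)$. Hence (8) gives $\operatorname{tr}L^{-1}\le Cn$ and $\operatorname{tr}(PL^{-1})\le Cn\theta^{d/2-1}+o(n)$. It follows that

$$\mathbb E\|Z^\star-X\|_F^2\le\frac{2\operatorname{tr}(PL^{-1})\operatorname{tr}L^{-1}}{n^2}\|M\|_F^2\le\big(C\theta^{d/2-1}+o(1)\big)\|M\|_F^2 .$$

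By (4), $\|P^\perp\hat Z_\lambda P^\perp\|_F\le\mathrm{OPT}/\theta$ for all $\lambda$. Projecting the error onto the same block gives

$$\|\hat Z_\lambda-Z^\star\|_F\ge\|Z^\star\|_F-\|Z^\star-X\|_F-\mathrm{OPT}/\theta .$$

Since $k$ is fixed, (b) gives $\mathrm{OPT}/\|M\|_F\to0$ in probability. Also $\|Z^\star\|_F\ge\|M\|_F$. Apply Markov's inequality, let $n\to\infty$, and then let $\theta\to0$. ∎

### A.3 Proofs of Theorems 2(b) and 3(b)

In both examples $\theta=1$ and $\operatorname{rank}P\le n/100$. By (F2), $\|PM\|_*+\|MP\|_*\le\|M\|_*/4$. By (7), it remains to show that $\mathrm{Int}(X)\le\|M\|_*/4$ with high probability.

For the cliques, the rescaled $L$ has eigenvalue $1/(1+100n)$ on vectors that are constant on each clique, and eigenvalue $1$ on their orthogonal complement. Taking $Q$ to be all ones within each clique and zero elsewhere gives $\Lambda(100)\le1/n$. With $s_0=1$ and $s_1=100$,

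$$\Xi\le\sqrt{p/n}+100p^2=o(\sqrt{k/n}).$$

Markov's inequality in (7) proves Theorem 2(b).

For Theorem 3(b), let $P$ project onto the evaluations at $1,\dots,n$ of polynomials of degree less than $\lfloor n/100\rfloor$. Put $L=\varepsilon P+P^\perp$, so that $X=P^\perp MP^\perp$. With high probability, every column has at most $\lfloor n/100\rfloor$ observations.

Polynomial interpolation in each column then gives an interpolant $X'=PX'$ with $\|X'\|_*\le C_n\|M\|_*$. Here $C_n$ depends only on $n$, since there are finitely many sets $\Omega$. Thus $\mathrm{Int}(X)\le\sqrt\varepsilon\,C_n\|M\|_*$, and it suffices to choose $\varepsilon$ small. ∎

## B A Dual Certificate from Redundant Measurements

Let $\mathcal I$ be an index set of size at most $n^{20}$. For $\alpha\in\mathcal I$, let $\Psi_\alpha,\Phi_\alpha$ be fixed $n\times n$ matrices, where $\Phi_\alpha$ has rank at most one and $\|\Phi_\alpha\|_F\le1$. Write

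$$\Psi x=\sum_\alpha x_\alpha\Psi_\alpha,\qquad(\Phi^*X)_\alpha=\langle\Phi_\alpha,X\rangle .$$

**Lemma 2.** *Let $E_w,E_h$ be orthogonal projections of rank at most $n/100$. Let $\mathcal Q$ be an orthogonal projection on $\mathbb R^{\mathcal I}$ with diagonal entries at most $\eta$, and put $\mathcal S=\Psi(I-\mathcal Q)$. Assume that*

*(i) $\|\Psi\Phi^*X-X\|_F\le n^{-2}\|X\|_F$ whenever $E_wXE_h=0$;*

*(ii) $\|\mathcal Sx\|_F^2\le\sigma\|x\|^2$ for all $x$, and $\|\mathcal Se_\alpha\|_F\le\sigma$ for all $\alpha$.*

*Keep each index independently with probability $\rho\ge C(\eta+\sigma k/n)\log^5n$. With high probability, $M$ is the unique matrix of least nuclear norm consistent with the kept values $\langle\Psi_\alpha,M\rangle$.*

**Proof** Let $T=\{UX^T+YV^T:X,Y\in\mathbb R^{n\times k}\}$, and let $\mathcal V$ be the span of the kept $\Psi_\alpha$. By the subgradient argument of [2, Lemma 3.1], it suffices to prove that $\mathcal P_T\mathcal V=T$ and to find $Y\in\mathcal V$ with

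$$\mathcal P_TY=UV^T,\qquad\|\mathcal P_{T^\perp}Y\|<1 .$$

*Step 1: a right inverse on $T$.* Define

$$F_w=E_w-(I-E_w)U(I-U^TE_wU)^{-1}U^TE_w,$$

and define $F_h$ similarly from $E_h$ and $V$. Then $U^TF_w=0$ and $E_wF_w=E_w$. By (F2), $\|F_w\|\le6/5$ and $\|F_wU\|\le1/4$.

The map $\mathcal RX=X-F_wXF_h^T$ therefore satisfies $\mathcal P_T\mathcal R=\mathcal P_T$ and $E_w(\mathcal RX)E_h=0$. It has norm at most $3$ for both the spectral and the Frobenius norm. By (i), the restriction $\mathcal G$ of $\mathcal P_T\Psi\Phi^*\mathcal R$ to $T$ is within $3n^{-2}$ of the identity. Put $\mathcal C=\Phi^*\mathcal R\mathcal G^{-1}\mathcal P_T$. Then

$$\mathcal P_T\Psi\mathcal C=\mathcal P_T,\qquad\|\Psi\mathcal CX-\mathcal R\mathcal P_TX\|_F\le Cn^{-2}\|X\|_F,\qquad\|\Psi\mathcal CX\|\le7\|X\| .\tag{9}$$

The last bound uses $\|\mathcal P_TX\|\le2\|X\|$.

Write $\Phi_\alpha=\phi\chi^T$ with $\|\phi\|,\|\chi\|\le1$. Applying (F1) to $\phi$, $E_w\phi$ and $(I-E_w)\phi$ shows that $U^T\phi$ and $U^TF_w^T\phi$ have norm at most $2\sqrt\kappa$. The same holds for $V^T\chi$ and $V^TF_h^T\chi$. Since $\mathcal R^*\Phi_\alpha=\phi\chi^T-(F_w^T\phi)(F_h^T\chi)^T$, we obtain

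$$\|\mathcal C^*e_\alpha\|_F\le C\sqrt\kappa .\tag{10}$$

Put $x_0=\mathcal C(UV^T)$. Up to an error $Cn^{-2}\sqrt k$, its coordinate $\alpha$ equals

$$\langle U^T\phi,V^T\chi\rangle-\langle U^TF_w^T\phi,V^TF_h^T\chi\rangle .$$

Replacing $V$ by $VO$, with $O$ uniform orthogonal, preserves the law of $V$ and leaves $F_h$ unchanged. Hence (F3) and (9) give

$$\|x_0\|_\infty\le\xi:=C\sqrt k\,\frac{\log^{3/2}n}{n},\qquad\|\mathcal P_{T^\perp}\Psi x_0\|\le\tfrac1{16}+o(1).\tag{11}$$

*Step 2: one batch.* Define $\mathcal J=\mathcal Q+\mathcal C\mathcal S$ and $\mathcal D=\mathcal S-\Psi\mathcal C\mathcal S$, so that $\Psi=\mathcal D+\Psi\mathcal J$. By (9), $\mathcal D$ takes values in $T^\perp$, and $\|\mathcal Dx\|\le8\|\mathcal Sx\|$.

By (F1) and (ii), $\|\mathcal P_T\mathcal Se_\beta\|_F\le\sqrt{2\kappa}\,\sigma$. Since $\mathcal C^*e_\alpha\in T$, (10) and (ii) give

$$\max_\beta|\mathcal J_{\alpha\beta}|\le C(\eta+\kappa\sigma),\qquad\sum_\beta\mathcal J_{\alpha\beta}^2\le C(\eta+\kappa\sigma).$$

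For a unit vector $u$ we also have $\sum_\beta\|(\mathcal Se_\beta)^Tu\|^2=\sum_l\|\mathcal S^*(ue_l^T)\|^2\le n\sigma$. The same bound holds without the transpose.

Take $\ell=\lceil\log_2(2|\mathcal I|)\rceil$ independent batches, each containing an index with probability $\rho_0=\rho/\ell$. Their union can be coupled inside the kept set. Let $\Theta_t$ be diagonal with entries $1-\mathbf 1\{\alpha\in\text{batch }t\}/\rho_0$. For $x$ independent of batch $t$ given $U,V$, the scalar and matrix cases of (F4) give

$$\|\mathcal J\Theta_tx\|_\infty\le\tfrac12\|x\|_\infty,\qquad\|\mathcal S\Theta_tx\|\le\zeta\|x\|_\infty,\tag{12}$$

where

$$\zeta=C\Big(\sqrt{n\sigma\log n/\rho_0}+\sigma\log n/\rho_0\Big).$$

The assumption on $\rho$ ensures both the factor $\frac12$ and the bound $\zeta\xi\le1/100$.

*Step 3: iteration.* Starting from $x^{(0)}=x$, set $x^{(t)}=\mathcal J\Theta_tx^{(t-1)}$. Then

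$$\Psi x^{(t-1)}=\Psi(I-\Theta_t)x^{(t-1)}+\mathcal D\Theta_tx^{(t-1)}+\Psi x^{(t)},$$

and the first term on the right lies in $\mathcal V$. Define the linear maps $\mathcal Kx=x^{(\ell)}$ and $\mathcal Nx=\sum_{t\le\ell}\mathcal D\Theta_tx^{(t-1)}\in T^\perp$. Summing over $t$ shows that $\Psi x-\mathcal Nx-\Psi\mathcal Kx\in\mathcal V$.

By (12) and a union bound, the estimates

$$\|\mathcal Kx\|_\infty\le2^{-\ell}\|x\|_\infty,\qquad\|\mathcal Nx\|\le16\zeta\|x\|_\infty$$

hold for $x_0$ and for every coordinate vector. By linearity, they hold for all $x$ with an extra factor $|\mathcal I|$. In particular, $\mathcal K$ contracts the sup norm by a factor $\frac12$. Therefore

$$Y(x)=\Psi x-\sum_{j\ge0}\mathcal N\mathcal K^jx\in\mathcal V\qquad\text{for all }x .$$

For $X\in T$ we have $\mathcal P_TY(\mathcal CX)=X$, so $\mathcal P_T\mathcal V=T$. Finally,

$$\sum_{j\ge0}\|\mathcal N\mathcal K^jx_0\|\le16\zeta\xi\,(1+2|\mathcal I|2^{-\ell})\le\tfrac13 .$$

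By (11), $Y(x_0)$ is the required certificate. ∎

## C Proofs of the Upper Bounds

Under the change of variables $Z\mapsto L_w^{1/2}ZL_h^{1/2}$, program (1) becomes nuclear norm minimization for $M$. It therefore succeeds whenever $\Omega$ determines a family of measurements for which the conclusion of Lemma 2 holds.

### C.1 Proofs of Theorems 1(a) and 3(a)

We prove that $p\ge Cp_d\log^6n$ suffices whenever $L_w,L_h$ have diagonal entries at most one and, after relabeling the vertices, both dominate $L_0=c\,\mathbf{Lap}(\mathbb T^d)$.

The rescaled torus weights satisfy this condition. For Theorem 3(a), recall that the cube of a connected graph $G$ on at least three vertices has a Hamiltonian cycle [8]. Route each edge of this cycle along a path of length at most three in $G$. Each edge of $G$ is used at most $C_\Delta$ times, so $\mathbf{Lap}(\mathbb T^1)\preceq C_\Delta\mathbf{Lap}(G)$ by Cauchy–Schwarz. Since also $\mathbf{Lap}(\mathbb T^1)\preceq4I$, the matrix $(I+\gamma\mathbf{Lap}(G))/(1+\gamma\Delta)$ satisfies the condition with $d=1$.

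Apply Lemma 2 with $\mathcal I=[n]^2$, $E_w=E_h=0$ and

$$\Psi_{ij}=L_w^{-1/2}e_ie_j^TL_h^{-1/2},\qquad\Phi_{ij}=L_w^{1/2}e_ie_j^TL_h^{1/2}.$$

Then $\langle\Psi_{ij},M\rangle=Z^\star_{ij}$, $\|\Phi_{ij}\|_F\le1$ and $\Psi\Phi^*=I$.

Let $\mathcal Q$ be the spectral projection of $L_0\otimes L_0$ onto $[0,\theta)$, where $\theta=p_d^{2/d}\le1$. Since $L_w\otimes L_h\succeq L_0\otimes L_0\succeq\theta(I-\mathcal Q)$, assumption (ii) holds with $\sigma=1/\theta$. By (8),

$$\operatorname{rank}\mathcal Q\le2n+\#\{(a,b)\in[n]^2:ab\le Cn^2\theta^{d/2}\}\le Cn^2p_d\log n .$$

Translation invariance makes the diagonal of $\mathcal Q$ constant, so we may take $\eta=Cp_d\log n$. Also $\sigma k/n=p_d$. Lemma 2 with $\rho=p$ completes the proof. ∎

### C.2 Edge Frames, and Theorem 2(a) for Bounded Degree

For a graph weight $L$, put $a_i=L^{-1/2}e_i$. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in S\}$. A *pair* is $e=(i,j)$ with $i\le j$. Let $b_e$ be the unit vector along $a_i-a_j$ if $i<j$, and along $a_i$ if $i=j$.

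The Gram matrix of $(a_i)_{i\in S}$ is $(L^{-1})_{SS}$, whose inverse is the Schur complement of $L$ onto $S$. Eliminating a vertex preserves nonpositive off-diagonal entries and nonnegative row sums. This Schur complement is thus a Laplacian plus a nonnegative diagonal matrix. Consequently

$$\Pi_S=\sum_{e\subset S}\ell_e^S\,b_eb_e^T,\qquad0\le\ell_e^S\le1,\qquad\sum_e\ell_e^S=|S| .\tag{13}$$

We write $\ell_e=\ell_e^{[n]}$. Pairs $e$ refer to $L_w$ and pairs $f$ to $L_h$ when both weights appear.

We also use the following coupling. Attach independent coins to the entries, so that the biases at each entry sum to at most $p$. The events that different entries carry a head are independent, and each has probability at most $p$. The set of entries carrying a head can therefore be coupled inside $\Omega$.

Suppose that the degrees are at most $\Delta$. Take $\Psi_{ef}=\Phi_{ef}=\sqrt{\ell_e\ell_f}\,b_eb_f^T$, over the pairs with $\ell_e\ell_f>0$. By (13), $\Psi\Phi^*=I$. Lemma 2 applies with $\mathcal Q=0$, $E_w=E_h=0$, $\sigma=1$ and $\rho=Ck\log^5n/n$.

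The measurement indexed by $(e,f)$ is determined by the four corners of $e\times f$, counted with multiplicity. Give each corner a coin of bias $\rho^{1/4}$, and keep the index if all four show heads. Each entry carries at most $(\Delta+2)^2$ coins, so $p\ge(\Delta+2)^2\rho^{1/4}$ suffices. ∎

### C.3 Isotropic Vectors from an Arbitrary Graph

**Lemma 3.** *For every graph weight $L$ and every $D>2$, there are numbers $x_e\in[0,1]$ and a set $K$ of at most $2n/D$ vertices such that $\sum_{e\ni i}x_e\le D$ for all $i$, and*

$$\Pi_{K^c}\preceq\Gamma:=\sum_ex_eb_eb_e^T\preceq I .$$

**Proof** Start with $x=0$ and let a time $t$ run from $0$ to $1$. Let $S_t$ be the set of vertices whose load $\sum_{e\ni i}x_e$ is below $D$. Increase each $x_e$ with $e\subset S_t$ at rate $\ell_e^{S_t}$. The set $S_t$ decreases and changes at most $n$ times, and no load exceeds $D$.

By (13), the total load at time $1$ is at most $2n$. Thus $K=S_1^c$ has at most $2n/D$ elements. Finally, $\Gamma=\int_0^1\Pi_{S_t}\,dt$ lies between $\Pi_{K^c}$ and $I$. This also forces $x_e\le1$. ∎

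Since $0\preceq I-\Gamma\preceq I-\Pi_{K^c}$, we have

$$\Gamma\Pi_{K^c}=\Pi_{K^c},\qquad\operatorname{range}(I-\Gamma)\subset\operatorname{span}\{L^{1/2}e_i:i\in K\}.\tag{14}$$

**Lemma 4.** *Let $L$ be any graph weight. Let $S=S'\cup S''$, where $S',S''$ are independent sets that contain each vertex independently with probability $n^{-1/2}$. There are random vectors $\psi\in\operatorname{span}\{a_i:i\in S\}$ and $\phi\in\mathbb R^n$ with*

$$\mathbb E\,\psi\phi^T=I/n,\qquad\mathbb E\,\psi\psi^T\preceq2I/n .$$

*Their norms are always at most $2\sqrt n$. With probability at least $1-n^{-21}$, both norms are at most $\beta=C\log^{3/2}n$.*

**Proof** Apply Lemma 3 with $D=\sqrt n$. Call $e=(i,j)$ *selected* if $i\in S'$ and $j\in S''$, an event of probability $1/n$. Put

$$B_1=\sum_{e\text{ selected}}x_eb_eb_e^T,\qquad B_2=\sum_{e\text{ selected}}\ell_eb_eb_e^T .$$

Both matrices lie between $0$ and $I$, with $\mathbb EB_1=\Gamma/n$ and $\mathbb EB_2=I/n$.

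We have $b_e^TL^{1/2}e_i=0$ unless $i\in e$. Hence $B_2^{1/2}L^{1/2}e_i=0$ for $i\notin S$. By (14), $B_2^{1/2}(I-\Gamma)$ has rank at most $|K\cap S|$. Let $P$ be the orthogonal projection onto its range. With independent uniform sign vectors $g_1,g_2$, set

$$\psi=B_1^{1/2}g_1+B_2^{1/2}Pg_2,\qquad\phi=B_1^{1/2}g_1+(I-\Gamma)B_2^{1/2}Pg_2 .$$

The vector $\psi$ lies in the required span, and both norms are at most $2\sqrt n$. Averaging over the signs gives

$$\mathbb E_g\,\psi\phi^T=B_1+B_2(I-\Gamma),\qquad\mathbb E_g\,\psi\psi^T\preceq B_1+B_2 .$$

This proves the two moment statements.

Hoeffding's inequality in each coordinate bounds both squared norms by $C(\operatorname{tr}B_1+|K\cap S|)\log n$. Since $\mathbb E|K\cap S|\le4$, we have $|K\cap S|\le C\log n$. For the trace, write

$$\operatorname{tr}B_1=\sum_{i\in S'}y_i,\qquad y_i=\sum_{j\in S'',\,j\ge i}x_{(i,j)},$$

and apply the scalar case of (F4) three times.

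- Each $y_i$ has mean at most $1$ and summands at most $1$. So $y_i\le C\log n$ for all $i$.
- Grouped by $j$, the sum $\sum_iy_i$ has mean at most $\sqrt n$ and independent summands at most $\sqrt n$. So $\sum_iy_i\le C\sqrt n\log n$.
- Given such an $S''$, the mean and the summands of $\operatorname{tr}B_1$ are at most $C\log n$. So $\operatorname{tr}B_1\le C\log^2n$.

For large $C$, the total failure probability is at most $n^{-21}$. ∎

### C.4 Proof of Theorem 2(a) for All Graphs

*Random measurements.* Apply Lemma 3 with $D=200$ to each of $L_w,L_h$. Let $E_w,E_h$ be the resulting projections $I-\Pi_{K^c}$, which have rank at most $n/100$.

On each side, draw a pair $e$ with probability $x_e/n$ and set $b=b_e$. With the remaining probability set $b=0$. Call the resulting vectors $b_w,b_h$. Then $\mathbb Ebb^T=\Gamma/n\preceq I/n$ on each side. Independently, draw $(\psi_w,\phi_w)$ and $(\psi_h,\phi_h)$ from Lemma 4. Let $(\Psi_\circ,\Phi_\circ)$ be one of

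$$\big(\psi_wb_h^T,\ \phi_wb_h^T(I-E_h)\big),\qquad\big(b_w\psi_h^T,\ (I-E_w)b_w\phi_h^TE_h\big),$$

chosen with equal probability. Lemma 4 and (14) give

$$2n^2\,\mathbb E\,\Psi_\circ\langle\Phi_\circ,X\rangle=X(I-E_h)+(I-E_w)XE_h=X-E_wXE_h,$$

$$\mathbb E\langle\Psi_\circ,X\rangle^2\le2\|X\|_F^2/n^2 .$$

*A finite family.* Draw $m=n^{20}$ independent copies. The operators $\Psi_\circ\langle\Phi_\circ,\cdot\rangle$ and $\Psi_\circ\langle\Psi_\circ,\cdot\rangle$ have Hilbert–Schmidt norm at most $4n$. By Chebyshev's inequality, their empirical means are within $n^{-8}$ of their expectations with high probability. By Lemma 4, all $2m$ matrices have Frobenius norm at most $\beta$ with high probability.

Condition on such a family. Divide each $\Phi_\alpha$ by $\beta$, and multiply each $\Psi_\alpha$ by $2n^2\beta/m$. The assumptions of Lemma 2 then hold with $\mathcal Q=0$ and $\sigma=12\beta^2n^2/m$. Keeping each copy with probability

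$$\rho=Ckn\log^8n/m$$

therefore recovers $M$ with high probability.

*Coupling with $\Omega$.* Now condition only on which copies are kept, on their types, and on the pairs that define their vectors $b$. A given vertex lies in the pair of a given copy with probability at most $200/n$. By a Chernoff bound, with high probability every vertex lies in at most $u=Ck\log^8n$ kept pairs.

A kept copy of the first type, with column pair $f=(j,j')$, is determined by the entries in $S\times f$. Here $S$ is the row set from Lemma 4. These sets are independent across copies, and each contains every row independently with some probability $q\le2n^{-1/2}$.

For each such copy and each row $i$, attach a coin of bias $\sqrt q$ to $(i,j)$ and another to $(i,j')$. Put $i$ in $S$ when both show heads, and draw $\psi_w,\phi_w$ from their conditional law given $S$. Treat the second type symmetrically.

Every required entry now carries a head, and each entry carries at most $4u$ coins. By the coupling in Appendix C.2, all kept measurements are determined by $\Omega$ once $p\ge4u\sqrt q$. This holds when $p\ge Ck\,n^{-1/4}\log^8n$. ∎
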